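# Exact almost complete convergence rates of recursive kernel density estimators with complete and censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact rate of uniform almost complete convergence, constant included, of a family of recursive kernel density estimators for complete and right censored independent data. The bandwidths need not vary regularly. The rate is given by a convex minorant formula involving all the bandwidths used so far, and it follows from matching upper and lower tail bounds valid at every sample size. We also obtain a necessary and sufficient condition for uniform consistency, and the exact almost sure upper limit.

**Keywords:** recursive kernel estimator, right censoring, almost complete convergence, exact rate, convex minorant

**Classification:** 62G07, 62G20, 62N01, 60F15

## 1. INTRODUCTION

A recursive kernel estimator smooths the $i$th observation with its own bandwidth $h_i$, which is never revised. Such estimators go back to Wolverton and Wagner [21]. Amiri [1] studied a family of them indexed by $\ell\in[0,1]$, and Leulmi, Leulmi, Mezhoud and Belaloui [15] adapted this family to right censoring. The main result of [15], Theorem 4.5, states that on a compact set $S$

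$$\sup_{t\in S}|\widehat f_n(t)-f(t)|=O(h_n^2)+O_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n^2}}\Big),\tag{1}$$

provided that $f$ is twice continuously differentiable, $h_n\downarrow0$, and

$$\frac{nh_n}{\ln n}\to\infty,\qquad \frac1n\sum_{i=1}^n\Big(\frac{h_i}{h_n}\Big)^r\ \text{ has a finite limit for } r\le3.\tag{2}$$

Sharper results exist in related settings. At a fixed point, laws of the iterated logarithm are given in [20, 16]. For complete data, $\ell=1$ and power bandwidths, Mokkadem, Pelletier and Thiam [17] proved uniform moderate deviation principles. Their speed must dominate $\ln(1/h_n)$, so they do not reach the probabilities of order $1/n$ which decide almost complete convergence. Upper tail bounds with unspecified constants appear in [12].

Under censoring, recursive conditional density estimators are studied in [14]. Musta and Patilea [18] recently obtained uniform almost sure bounds and confidence band sequences for recursive hazard estimators with power bandwidths. Without covariates, their stochastic term has order $\sqrt{\ln n/(nh_n)}$, so this order is not new in itself. Exact uniform almost sure constants are known for non-recursive estimators, which have a single bandwidth [19, 10, 7].

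To our knowledge, the exact uniform rate of the recursive estimator has not been identified, even for complete data. We find it under a condition which follows from (2), and which also holds whenever the right side of (1) tends to zero. Under (2), the stochastic term is an explicit multiple of $\sqrt{\ln n/(nh_n)}$. For general bandwidths, the formula suggested by the single-bandwidth theory is false.

Two ideas are borrowed from other fields. Our formula is an analogue of the ground state formula of the generalized random energy model [8, 5]. Our lower bound adapts the truncated second moment method, as used in [2] for Gaussian multiplicative chaos.

Section 2 defines the estimators. Sections 3 and 4 contain the pointwise and uniform results, the main one being Theorem 4.5. Section 5 gives examples, and all proofs are in the Appendix.

## 2. ESTIMATION

Let $T\ge0$ have density $f$, and let the censoring time $C\ge0$ have survival function $G$. The data are i.i.d. copies $(Y_i,\delta_i)$ of $Y=T\wedge C$ and $\delta=1_{\{T\le C\}}$. The Kaplan–Meier estimator [13] of $G$ is

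$$G_n(y)=\prod_{i:\,Y_{(i)}\le y}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),$$

where $\delta_{(i)}$ is attached to the order statistic $Y_{(i)}$.

Fix $\ell\in[0,1]$, a nonempty compact set $S$ and $\theta>\max S$. Put

$$w_i=h_i^{-\ell},\quad u_i=w_ih_i,\quad v_i=w_i^2h_i,\quad B_n=\sum_{i=1}^nu_i,\quad V_n=\sum_{i=1}^nv_i,$$

and $K_i(t)=w_iK\big((t-Y_i)/h_i\big)\delta_i1_{\{Y_i\le\theta\}}$. The pseudo-estimator and the estimator of [15] are

$$\widetilde f_n(t)=\frac1{B_n}\sum_{i=1}^n\frac{K_i(t)}{G(Y_i)},\qquad \widehat f_n(t)=\frac1{B_n}\sum_{i=1}^n\frac{K_i(t)}{G_n(Y_i-)}.$$

The indicator of $\{Y_i\le\theta\}$ makes explicit the convention of [15, Remark 3.1]. For kernels supported by $[-1,1]$ and $t\in S$, it affects finitely many terms, and none if $\max S+h_1\le\theta$. The left limit avoids division by zero. It changes the weights of [15] only when $Y_{(n)}\le\theta$, which has exponentially small probability under (C.1) below.

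The weights of $\widehat f_n$ change with $n$. We therefore also treat

$$\check f_n(t)=\frac1{B_n}\sum_{i=1}^n\frac{K_i(t)}{G_i(Y_i-)}=\frac{B_{n-1}}{B_n}\check f_{n-1}(t)+\frac{K_n(t)}{B_nG_n(Y_n-)},$$

whose past terms are never recomputed.

Complete data correspond to $\delta_i=1$, $G=G_n=1$ and $\theta=\infty$. The three estimators then equal the estimator of [1], and (C.1) is not needed.

## 3. POINTWISE ALMOST COMPLETE CONVERGENCE

For random variables $W_n\ge0$ and numbers $\rho_n>0$, we write $W_n\sim_{a.co}\rho_n$ if for every $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for all large $n$,

$$P\big(W_n>(1+\varepsilon)\rho_n\big)\le n^{-1-\eta}\quad\text{and}\quad P\big(W_n>(1-\varepsilon)\rho_n\big)\ge n^{-1+\eta}.$$

Then $\sum_nP(W_n>z\rho_n)$ converges for every $z>1$ and diverges for every $z<1$. The definition determines $\rho_n$ up to asymptotic equivalence.

We use the following conditions.

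- **(C.1)** $C$ and $T$ are independent, $G$ is continuous, and $P(Y>\theta)>0$.
- **(H.1)** The positive sequence $h_n$ is nonincreasing and tends to $0$.
- **(H.2)** $h_n^{2\ell}V_n/\ln n\to\infty$ and $\ln(1/h_n)=O(\ln n)$.
- **(F.1)** $f$ is continuous at every point of $S$, and $\max_Sf>0$.
- **(F.2)** $f$ is $q$ times continuously differentiable near $S$, for an integer $q\ge1$.
- **(K.1)** $K$ is Hölder continuous on $\mathbb R$ of some order $\beta\in(0,1]$, vanishes outside $[-1,1]$, and $\int K=1$.
- **(K.2)** $\int z^jK(z)\,dz=0$ for $1\le j<q$.

Conditions (C.1), (H.1), (F.1) and (K.1) are assumed throughout. The kernel may take negative values. For $t\in S$ and $J\subset S$, set

$$\sigma^2(t)=\frac{f(t)}{G(t)}\int K^2,\qquad \sigma_J=\sup_{t\in J}\sigma(t).$$

**Remark 3.1.** We have $h_n^{2\ell}V_n\ge nh_n$ if $\ell\le1/2$, and $h_n^{2\ell}V_n\ge v_1nh_n^{2\ell}$ if $\ell>1/2$. Hence (H.2) holds whenever $nh_n^2/\ln n\to\infty$. It also follows from (2), by Remark 4.7.

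**Theorem 3.2.** Let $S=\{t\}$ and assume (H.2). For complete or censored data,

$$|\widehat f_n(t)-E\widetilde f_n(t)|\sim_{a.co}\sigma(t)\frac{\sqrt{2V_n\ln n}}{B_n}.$$

This is the case $d=0$ of Theorem 4.5(i). For complete data, $\ell=1$ and power bandwidths, it also follows from [17].

## 4. UNIFORM ALMOST COMPLETE CONVERGENCE

The uniform rate depends on the dimension of $S$.

- **(S.1)** There are $d\in[0,1]$, $c_S>0$ and a probability measure $\mu$ on $S$ such that $c_S^{-1}r^d\le\mu([t-r,t+r])\le c_Sr^d$ for $t\in S$ and $0<r\le1$.

An interval of positive length has $d=1$, and a finite set has $d=0$. For $x>0$, let

$$L_k(x)=x+d\ln(h_1/h_k).$$

Call $a=(a_1,\dots,a_n)\in[0,\infty)^n$ *admissible* if

$$Q_k(a):=\frac12\sum_{i=1}^kv_ia_i^2\le L_k(x)\qquad\text{for all }k\le n.$$

Define

$$R_n(x)=\max_{a\text{ admissible}}\ \sum_{i=1}^nv_ia_i,\qquad r_n=\frac{R_n(\ln n)}{B_n}.\tag{3}$$

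Lemma 4.2 computes this maximum. Below, $c$ denotes positive constants which may change from line to line. They may depend on all the fixed objects, including the sequence $(h_i)$, but not on $n$, $x$ or $t$.

### 4.1. Complete data or known censoring law

Let $\xi_i(t)=K_i(t)/G(Y_i)$, $X_i=\xi_i-E\xi_i$, and

$$Z_n=\sum_{i=1}^nX_i=B_n(\widetilde f_n-E\widetilde f_n).$$

The next result needs no bandwidth condition beyond (H.1).

**Theorem 4.1.** Assume (S.1). Let $J$ be a nonempty relatively open subset of $S$, let $s\in\{-1,1\}$, and let $\varepsilon>0$. There is $c$ such that, for all $n\ge1$ and $x\ge c$,

$$P\Big(\max_{m\le n}\sup_J sZ_m>(\sigma_J+\varepsilon)R_n(x)+cw_nL_n(x)\Big)\le ce^{-x},\tag{4}$$

$$P\Big(\sup_J sZ_n>(\sigma_J-\varepsilon)R_n(x)-cw_nL_n(x)\Big)\ge c^{-1}e^{-x}.\tag{5}$$

The proof rests on three lemmas, stated in the setting of the theorem.

**Lemma 4.2.** Let $\Phi$ be the greatest convex minorant on $[0,V_n]$ of the points $(0,0)$ and $(V_k,L_k(x))$, $1\le k\le n$. Then

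$$R_n(x)=\int_0^{V_n}\sqrt{2\Phi'(y)}\,dy.$$

Moreover, $R_n(x)$ is nondecreasing in $n$ and in $x$, and

$$\sqrt{2xV_n}\le R_n(x)\le\sqrt{2L_n(x)V_n},\qquad R_n(\nu x)\le\sqrt\nu\,R_n(x)\quad(\nu\ge1).\tag{6}$$

**Lemma 4.3.** Let $\tau>\sigma_J$. There are $\kappa,c>0$ such that, for all $k$ and all real $\lambda_i$ with $|\lambda_i|w_i\le\kappa$,

$$\ln E\exp\Big(\sup_J\sum_{i=1}^k\lambda_iX_i\Big)\le c+d\ln\frac{h_1}{h_k}+\frac{\tau^2}2\sum_{i=1}^k\lambda_i^2v_i.$$

**Lemma 4.4.** Let $0<\tau<\sigma_J$. There are $\kappa,c>0$ such that, for all $n$, all $x\ge c$ and all admissible $a$ with $\max_i a_iw_i\le\kappa$,

$$P\Big(\sup_JsZ_n>\tau\sum_{i=1}^nv_ia_i-c\sqrt{V_n}\Big)\ge c^{-1}e^{-x}.$$

### 4.2. Censored data

Under (F.2), put

$$b(t)=\frac{(-1)^q}{q!}f^{(q)}(t)\int z^qK(z)\,dz,\qquad H_n=\frac1{B_n}\sum_{i=1}^nu_ih_i^q.$$

**Theorem 4.5.** Assume (H.2) and (S.1).

(i) We have
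$$\sup_S|\widehat f_n-E\widetilde f_n|\sim_{a.co}\sigma_S\,r_n.$$

(ii) Assume also (F.2) and (K.2). If $b$ is not identically zero on $S$, or if $H_n=O(r_n)$, then
$$\sup_S|\widehat f_n-f|\sim_{a.co}\max_{t\in S}\big\{|b(t)|H_n+\sigma(t)r_n\big\}.$$

(iii) Both statements hold for $\check f_n$ if $\liminf\ln V_n/\ln n>0$. This condition is automatic when $\ell>0$.

**Corollary 4.6.** Assume (S.1). Let $h_n$ be regularly varying with index $-\alpha$, where $0\le\alpha\le1$ and $(\alpha,\ell)\ne(1,0)$, and let $nh_n/\ln n\to\infty$. Then (H.2) holds, and

$$r_n\sim D_{\alpha,\ell}\sqrt{\frac{2(1+\alpha d)\ln n}{nh_n}},\qquad D_{\alpha,\ell}=\frac{1-\alpha+\alpha\ell}{\sqrt{1-\alpha+2\alpha\ell}}.\tag{7}$$

If $\alpha q<1-\alpha+\alpha\ell$, then also

$$H_n\sim\frac{1-\alpha+\alpha\ell}{1-\alpha+\alpha\ell-\alpha q}\,h_n^q.$$

**Remark 4.7.** By the converse half of Karamata's theorem [3], condition (2) with $r=3$ forces $h_n$ to be regularly varying with $\alpha<1/3$. So Corollary 4.6 covers all the bandwidths of [15]. It reduces the stochastic term of (1) by a factor of order $\sqrt{h_n}$ and gives the best possible constant.

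The upper bounds use (S.1) only to cover $S$ by $O(r^{-d})$ intervals of length $r$. With $d=1$, they therefore hold for every compact $S$.

Theorem 4.5 is obtained from Theorem 4.1, the decomposition

$$\widehat f_n-f=(\widehat f_n-\widetilde f_n)+Z_n/B_n+(E\widetilde f_n-f),\tag{8}$$

and two further lemmas.

**Lemma 4.8.** If $B_n\to\infty$, then $\sup_S|E\widetilde f_n-f|\to0$. Under (F.2) and (K.2),
$$\sup_S|E\widetilde f_n-f-bH_n|=o(H_n+r_n).$$

**Lemma 4.9.** Under (H.2) and (S.1), there are numbers $\varepsilon_n\to0$ such that
$$P\Big(\sup_S|\widehat f_n-\widetilde f_n|>\varepsilon_nr_n\Big)=O(n^{-2}).$$
The same holds for $\check f_n$ if $\liminf\ln V_n/\ln n>0$.

### 4.3. Consistency and almost sure rate

The next two results do not assume (H.2).

**Theorem 4.10.** Let $K\ge0$ and let $S$ be an interval of positive length. The following are equivalent.

(i) $\sup_S|\widehat f_n-f|\to0$ almost completely.

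(ii) $\sup_S|\widehat f_n-f|\to0$ in probability.

(iii) $h_n^\ell B_n/\ln n\to\infty$.

For complete data, criteria of this kind go back to Deheuvels [6] and Devroye [9], and we claim no priority for the form of (iii). Since $h_n^\ell B_n\ge nh_n$, the first condition in (2) is sufficient on its own.

**Theorem 4.11.** Assume (S.1) and $V_n\to\infty$. Let $x_n=\ln\ln V_n$, and suppose that

$$w_nL_n(x_n)=o\big(R_n(x_n)\big).\tag{9}$$

Then
$$\limsup_{n\to\infty}\frac{B_n}{R_n(x_n)}\sup_S|\widehat f_n-E\widetilde f_n|=\sigma_S\quad\text{a.s.}$$

In the setting of Corollary 4.6, condition (9) holds, by (17) below. If also $\alpha d>0$, the almost sure rate is (7) with $\alpha d$ in place of $1+\alpha d$.

## 5. EXAMPLES

In this section $S$ is an interval, so $d=1$.

### 5.1. Effect of the parameter $\ell$

Assume (F.2) and (K.2) with $q=2$, and let $h_n\sim(\ln n/n)^{1/5}$. Then

$$\sup_S|\widehat f_n-f|\sim_{a.co}\Big(\frac{\ln n}n\Big)^{2/5}\max_{t\in S}\Big\{\frac{4+\ell}{2+\ell}|b(t)|+\frac{4+\ell}5\sqrt{\frac6{2+\ell}}\,\sigma(t)\Big\}.$$

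No bandwidth makes (1) smaller in order than $(\ln n/n)^{1/3}$. As $\ell$ goes from $0$ to $1$, the bias coefficient falls from $2$ to $5/3$, while the stochastic coefficient grows only by the factor $\sqrt{25/24}$.

### 5.2. Effect of the bandwidths

*Small bandwidths.* Let $\ell=0$ and $h_n\sim(\ln\ln n)/n$. Here $nh_n/\ln n\to0$, but $B_n=V_n\sim\ln n\,\ln\ln n$, so (H.2) holds. With $x=\ln n$, we have $L_n\sim2\ln n$ and $V_k/V_n\le(1+o(1))L_k/L_n$ uniformly in $k\le n$. A constant vector $a$ thus attains the upper bound in (6) asymptotically, and

$$\sup_S|\widehat f_n-E\widetilde f_n|\sim_{a.co}\frac{2\sigma_S}{\sqrt{\ln\ln n}}.$$

*Bandwidths updated in stages.* Let $\ell=1/2$, so that $V_k=k$. Put $N_j=2^{2^j}$ and $h_i=N_{j+1}^{-1/5}$ for $N_j<i\le N_{j+1}$. Then (H.2) holds. Take $x=\ln n$ and $n\sim(1+y)N_j$, where $0<y<1/6$. For large $j$, the minorant has one interior vertex, at $N_j$, and

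$$\frac{R_n(\ln n)}{\sqrt{2V_n\ln(n/h_n)}}\to\frac{\sqrt6+\sqrt y}{\sqrt{7(1+y)}}<1.$$

So the usual expression, built from the total variance and the current bandwidth, gives the wrong constant.

## 6. CONCLUSION

Under (H.2), the bound (1) is replaced by an asymptotic equivalent. Censoring enters it only through the factor $1/G$ in $\sigma^2$. For consistent estimators whose bandwidths fall so abruptly that (H.2) fails, Theorem 4.1 still applies to $Z_n$. Its remainder $w_nL_n$ may then dominate, and we do not claim an exact rate in that case.

## 7. APPENDIX

We write $L_k$ for $L_k(x)$ when $x$ is clear. We have $P(\delta=1,Y\in dy)=f(y)G(y)\,dy$ and $G(\theta)>0$. By (F.1) and compactness, $f(t+z)\to f(t)$ as $z\to0$, uniformly in $t\in S$. Hence, for $t\in S$ and $r>0$,

$$P(\delta=1,|Y-t|\le r)\le cr,\quad|\xi_i(t)|\le cw_i,\quad E|\xi_i(t)|\le cu_i,\quad E\xi_i(t)^2\le cv_i.\tag{10}$$

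A change of variable and the identity $u_i^2=v_ih_i$ give, uniformly on $S$ as $i\to\infty$,

$$E\xi_i(t)=u_i\big(f(t)+o(1)\big),\qquad \operatorname{Var}\xi_i(t)=v_i\big(\sigma^2(t)+o(1)\big).\tag{11}$$

Since $w_i$ is nondecreasing and $u_i$ is nonincreasing, $w_1B_n\le V_n\le w_nB_n$ and $nu_n\le B_n\le nu_1$.

For $0<a_1\le\dots\le a_n$, put $\pi_k(a)=1/a_k-1/a_{k+1}$ for $k<n$, and $\pi_n(a)=1/a_n$. These numbers are nonnegative with sum $1/a_1$. For all real $y_i$,

$$\sum_{i=1}^n\frac{y_i}{a_i}=\sum_{k=1}^n\pi_k(a)\sum_{i=1}^ky_i.\tag{12}$$

### Proof of Lemma 4.2

Let $a_i^*$ be the value of $\sqrt{2\Phi'}$ on $(V_{i-1},V_i)$, with $V_0=0$. Then $0<a_1^*\le\dots\le a_n^*$ and $Q_k(a^*)=\Phi(V_k)\le L_k$. Equality holds when $\pi_k(a^*)>0$, because $V_k$ is then a vertex or the right endpoint.

For admissible $a$, the inequality $2a_ia_i^*\le a_i^2+a_i^{*2}$ and (12) give

$$\sum_iv_ia_i\le\sum_k\pi_k(a^*)\big(Q_k(a)+Q_k(a^*)\big)\le2\sum_k\pi_k(a^*)Q_k(a^*)=\sum_iv_ia_i^*.$$

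This proves the formula. Monotonicity in $x$ is clear, and monotonicity in $n$ follows by appending a zero to $a$.

The lower bound in (6) comes from $a_i=\sqrt{2x/V_n}$, and the upper bound from the Cauchy–Schwarz inequality. The last inequality follows from $L_k(\nu x)\le\nu L_k(x)$. □

### Proof of Lemma 4.3

A centered variable $X$ with $|X|\le z$ satisfies

$$\ln Ee^X\le\tfrac12e^zEX^2.\tag{13}$$

Put $U=\sum_{i\le k}\lambda_iX_i$ and $\Lambda=\sum_{i\le k}\lambda_i^2v_i$, and suppose $\kappa\le1$. Fix $p\in(0,1/2)$ and let $p_j=p(2^\beta-1)2^{-j\beta}$, so that $\sum_{j\ge1}p_j=p$. By (K.1), there is $\gamma=\gamma(p)\in(0,1]$ such that $|K(z)-K(z')|\le p_j$ whenever $|z-z'|\le\gamma2^{-j}$.

By (S.1), at most $c_p(h_1/h_k)^d$ intervals $I=[t_0-\gamma h_k,t_0+\gamma h_k]$ with $t_0\in J$ are needed to cover $J$. Each point of $I$ has the form $t_0+\gamma h_k\sum_{j\ge1}\pm2^{-j}$. Since $U$ is continuous,

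$$\sup_IU\le U(t_0)+\sum_{j\ge1}\Delta_j,$$

where $\Delta_j$ is the maximum of $2^j$ increments $U(t')-U(t'')$ with $t',t''\in I$ and $|t'-t''|=\gamma h_k2^{-j}$. For such a pair and $i\le k$, the inequality $h_i\ge h_k$ gives

$$|\xi_i(t')-\xi_i(t'')|\le G(\theta)^{-1}p_jw_i1_{\{\delta_i=1,\ |Y_i-t_0|\le2h_i\}}.$$

By (10) and (13), $Ee^{\Delta_j/p_j}\le2^je^{c\Lambda}$, with $c$ independent of $p$ and $\kappa$. The series $\sum\Delta_j$ converges boundedly, so Hölder's inequality yields

$$\ln Ee^{\sup_IU}\le(1-p)\ln Ee^{U(t_0)/(1-p)}+\sum_{j\ge1}p_j(j\ln2+c\Lambda).$$

By (11), $\operatorname{Var}\xi_i(t_0)\le(\sigma_J^2+p)v_i$ for all $i$ beyond an index independent of $t_0$. For each earlier $i$, we have $\lambda_i^2\operatorname{Var}\xi_i(t_0)\le c$. Using (13) again,

$$\ln Ee^{\sup_IU}\le c_p+\Big(\frac{e^{c\kappa}(\sigma_J^2+p)}{2(1-p)}+cp\Big)\Lambda.$$

For small $p$ and $\kappa$, the coefficient of $\Lambda$ is at most $\tau^2/2$. Summing $Ee^{\sup_IU}$ over the covering completes the proof. □

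### Proof of Lemma 4.4

Shrink $J$ and choose $p\in(0,1)$ so that $p\inf_J\sigma>\tau$. Then $\inf_Jf>0$ and $\mu(J)>0$. For any fixed $i_0$, we may assume that $a_i=0$ for $i<i_0$. Indeed, this preserves admissibility and changes $\sum v_ia_i$ by at most $\kappa B_{i_0}\le c\sqrt{V_n}$.

*Change of measure.* For $t\in J$, put

$$\lambda_i(t)=\frac{spa_i}{\sigma(t)},\qquad g_i(t)=\frac{e^{\lambda_i(t)\xi_i(t)}}{Ee^{\lambda_i(t)\xi_i(t)}},\qquad M_k(t)=\prod_{i\le k}g_i(t).$$

The observations remain independent under $dP_t=M_n(t)\,dP$. Since $|\lambda_iX_i|\le c\kappa$, Taylor's formula gives, uniformly in $i$ and $t$,

$$E_tX_i=\lambda_i\operatorname{Var}\xi_i\,(1+O(\kappa)),\qquad E_t\ln g_i=\tfrac12\lambda_i^2\operatorname{Var}\xi_i\,(1+O(\kappa)),$$

$$y_i(t):=Ee^{\lambda_i\xi_i}-1=\lambda_i\big(E\xi_i+O(\kappa u_i)\big).$$

Also $g_i\le c$, so $\operatorname{Var}_tX_i\le cv_i$. By (11), we can choose $\kappa$ small and $i_0$ large so that $sy_i(t)\ge0$ for all $i$ and $t$, and

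$$E_t\,sZ_n(t)\ge\tau\sum_iv_ia_i,\qquad\operatorname{Var}_tZ_n(t)\le cV_n,$$

$$E_t\ln M_k(t)\le pQ_k(a)\le pL_k,\qquad\operatorname{Var}_t\ln M_k(t)\le cL_k.$$

Let $p'=(1+p)/2$ and

$$\Omega_t=\Big\{sZ_n(t)>\tau\sum_iv_ia_i-c_1\sqrt{V_n}\Big\}\cap\bigcap_{k\le n}\big\{\ln M_k(t)\le p'L_k\big\}.$$

For large $c_1$, Chebyshev's inequality shows that the first event fails with $P_t$-probability at most $1/4$. Apply Kolmogorov's maximal inequality to each group of indices $\{k\le n:2^jx\le L_k<2^{j+1}x\}$. The $P_t$-probability that one of the other events fails is then at most

$$\sum_{j\ge0}\frac{c\,2^{j+1}x}{\big((p'-p)2^jx\big)^2}\le\frac cx.$$

Thus $P_t(\Omega_t)\ge1/2$ for large $x$. The variable $W=\int_JM_n(t)1_{\Omega_t}\,\mu(dt)$ therefore satisfies $EW\ge\mu(J)/2$.

*Second moment.* For $t,t'\in J$, let $k$ be the number of indices $i\le n$ with $2h_i\ge|t-t'|$. If $i>k$, at most one of $\xi_i(t)$ and $\xi_i(t')$ is nonzero. Since $y_i(t)y_i(t')\ge0$, it follows that

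$$E\,g_i(t)g_i(t')=\frac{1+y_i(t)+y_i(t')}{(1+y_i(t))(1+y_i(t'))}\le1.$$

On $\Omega_t$ we have $M_k(t)\le e^{p'L_k}$, with $M_0=1$ and $L_0=0$. Independence and $EM_k(t')=1$ now give

$$E\big[M_n(t)1_{\Omega_t}M_n(t')\big]\le e^{p'L_k}\le ce^x|t-t'|^{-p'd}.$$

The last step uses $h_k\ge|t-t'|/2$ if $k\ge1$, and the boundedness of $S$ if $k=0$. For $d=0$, the last factor is read as $1$.

By (S.1) and $p'<1$, this bound is $\mu\otimes\mu$-integrable. Hence $EW^2\le ce^x$, and

$$P(W>0)\ge\frac{(EW)^2}{EW^2}\ge c^{-1}e^{-x}.$$

If $W>0$, then $\Omega_t$ occurs for some $t\in J$, which proves the lemma. □

### Proof of Theorem 4.1

For $A>0$, let $a_i=a_i^*\wedge A$, with $a^*$ as in the proof of Lemma 4.2. This vector is admissible and nondecreasing. Write $\pi_k=\pi_k(a)$ and $Q_k=Q_k(a)$. We claim that

$$\sum_iv_ia_i\ge R_n(x)-\frac{2L_n}A,\qquad\sum_k\pi_k(L_k+Q_k)\le R_n(x)+\frac{L_n}A.\tag{14}$$

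The first inequality follows from $a_i^*-a_i\le a_i^{*2}/A$.

For the second, suppose $k<n$ and $\pi_k>0$. Then $a_i=a_i^*$ for $i\le k$ and $a_k^*<a_{k+1}^*$, so $L_k=Q_k$. For $k=n$, either $a=a^*$ and $L_n=Q_n$, or $\pi_n=1/A$. Finally, $2\sum\pi_kQ_k=\sum v_ia_i\le R_n(x)$ by (12). This proves (14).

*Upper bound.* Take $\tau=\sigma_J+\varepsilon$, $\kappa$ from Lemma 4.3, and $A=\kappa\tau/w_n$. Put $U_k=\sum_{i\le k}sa_iX_i/\tau$. By (12),

$$\frac{a_1}\tau\sup_JsZ_n\le\sum_ka_1\pi_k\sup_JU_k,$$

and the weights $a_1\pi_k$ sum to one. Hölder's inequality, Lemma 4.3 and (14) give

$$\ln E\exp\Big(\frac{a_1}\tau\sup_JsZ_n\Big)\le\sum_ka_1\pi_k(c+L_k-x+Q_k)\le c-x+a_1\Big(R_n(x)+\frac{L_n}A\Big).$$

The sequence $\exp(a_1\tau^{-1}\sup_JsZ_m)$, $m\le n$, is a submartingale. Doob's inequality yields (4).

*Lower bound.* If $\sigma_J>0$, we may assume $\varepsilon<\sigma_J$. Apply Lemma 4.4 with $\tau=\sigma_J-\varepsilon/2$ and $A=\kappa/w_n$. By (6), $c\sqrt{V_n}\le\varepsilon R_n(x)/2$ for large $x$, so (5) follows from (14). If $\sigma_J=0$, then (5) follows from (6), (10) and Chebyshev's inequality at one point of $J$. □

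The proof of (4) does not use $\int K=1$. It therefore also applies, with $|K|$ in place of $K$, to

$$Z_n^+=\sum_{i\le n}\big(|\xi_i|-E|\xi_i|\big).$$

We shall use Theorem 4.1 in the following form. Let $x_n\to\infty$ be any sequence satisfying (9). Apply the theorem with $\varepsilon/2$ and $x=(1\pm2\eta)x_n$, and use (6). For some $\eta>0$ and all large $n$, this gives

$$\begin{aligned}P\Big(\max_{m\le n}\sup_JsZ_m>(\sigma_J+\varepsilon)R_n(x_n)\Big)&\le e^{-(1+\eta)x_n},\\ P\Big(\sup_JsZ_n>(\sigma_J-\varepsilon)R_n(x_n)\Big)&\ge e^{-(1-\eta)x_n}.\end{aligned}\tag{15}$$

Under (H.2), $w_nL_n(\ln n)=O(w_n\ln n)=o(\sqrt{V_n\ln n})$. So $x_n=\ln n$ satisfies (9).

### Proof of Lemma 4.8

The first assertion follows from (11) and Toeplitz's lemma. Under (F.2) and (K.2), Taylor's formula gives

$$E\xi_i=u_i\big(f+bh_i^q+o(h_i^q)\big)$$

uniformly on $S$. For every $\varepsilon>0$, the supremum in the lemma is therefore at most $\varepsilon H_n+c_\varepsilon/B_n$. Since $B_nr_n\to\infty$, the result follows. □

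### Proof of Lemma 4.9

Exchange the roles of $T$ and $C$ in [4, Theorem 1]. That theorem then states that, for an absolute constant $c_0$ and all $m\ge1$ and $z>0$,

$$P\Big(\sqrt m\sup_yP(T>y)\,|G_m(y)-G(y)|>z\Big)\le2.5\,e^{-2z^2+c_0z}.$$

Put $\Gamma_m=\sup_{y\le\theta}|G_m(y)-G(y)|$ and $R=R_n(\ln n)$. Use this inequality with $z=\sqrt{2\ln n}$, and (4) with $x=2\ln n$. Outside an event of probability $O(n^{-2})$,

$$\Gamma_m\le c\sqrt{\ln n/m}\quad\text{and}\quad\sup_S|Z_m^+|\le cR\qquad\text{for all }m\le n.$$

We work where these bounds hold.

*The estimator $\widehat f_n$.* If $\Gamma_m\le G(\theta)/2$, replacing $G(Y_i)$ by $G_m(Y_i-)$ changes $\xi_i$ by at most $c\Gamma_m|\xi_i|$. Thus, when $\Gamma_n\le G(\theta)/2$,

$$B_n\sup_S|\widehat f_n-\widetilde f_n|\le c\Gamma_n\Big(B_n+\sup_S|Z_n^+|\Big).\tag{16}$$

The Cauchy–Schwarz inequality gives $B_n^2\le V_n\sum_{i\le n}h_i=o(nV_n)$. By (6), the right side of (16) is $o(R)$, as required.

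*The estimator $\check f_n$.* Let $m=\lceil\ln^2n\rceil$. The product formula gives $G_i(Y_i-)\ge1/i$. By (H.2), $w_m^2\le cV_m\le cmw_m$. So the first $m$ terms of $B_n(\check f_n-\widetilde f_n)$ contribute at most $cm^2w_m\le cm^3$. This is $o(R)$, because $V_n$ exceeds a positive power of $n$.

By summation by parts, the other terms contribute at most

$$c\sum_{m<i\le n}\sqrt{\frac{\ln n}i}\,|\xi_i|\le c\sqrt{\ln n}\sum_{i\le n}\frac{u_i}{\sqrt i}+\frac{cR}{\sqrt{\ln n}}.$$

It remains to show that $\sum_{i\le n}u_i/\sqrt i=o(\sqrt{V_n})$. For every integer $N\ge1$,

$$\sum_{i\le n}\frac{u_i}{\sqrt i}\le\sum_{i\le N}\frac{u_i}{\sqrt i}+\frac{V_n}{w_N\sqrt N}.$$

If $\ell<1$, then $u_i\to0$, and we take $N=\lceil V_n/\varepsilon^2\rceil$. If $\ell=1$, then $u_i=1$ and $w_i\to\infty$, and we take $N=\lceil\varepsilon^2V_n\rceil$. In both cases the bound is $(c\varepsilon+o(1))\sqrt{V_n}$, and $\varepsilon>0$ is arbitrary. □

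### Proof of Theorem 4.5

Let $\rho_n$ be the maximum in (ii), attained at $t_n$. The assumptions imply $H_n+r_n=O(\rho_n)$. By (8) and Lemmas 4.8 and 4.9, outside an event of probability $O(n^{-2})$,

$$\sup_S\big|\widehat f_n-f-bH_n-Z_n/B_n\big|\le\varepsilon_n'\rho_n,$$

where $\varepsilon'_n\to0$ is deterministic. Cover $S$ by finitely many relatively open sets $J$ on which $b$ and $\sigma$ oscillate by less than $\varepsilon$. Apply (15) with $x_n=\ln n$ to these sets and to both signs.

With probability $1-O(n^{-1-\eta})$, we have $|Z_n(t)|/B_n\le(\sigma(t)+2\varepsilon)r_n$ for all $t\in S$. In that case

$$\sup_S|bH_n+Z_n/B_n|\le\rho_n+2\varepsilon r_n.$$

For the lower bound, choose a set $J$ containing $t_n$ and a sign $s$ with $sb(t_n)=|b(t_n)|$. With probability at least $n^{-1+\eta}$,

$$\sup_Js\,(bH_n+Z_n/B_n)\ge\rho_n-\varepsilon(H_n+r_n).$$

Since $\varepsilon$ is arbitrary, (ii) follows after decreasing $\eta$. The same argument without the bias term proves (i). Lemma 4.9 extends both statements to $\check f_n$.

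Finally, let $\ell>0$ and let $n$ be large. If $h_n\le n^{-1/2}$, then (H.2) gives $V_n\ge w_n^2\ge n^\ell$. Otherwise $V_n\ge w_1^2nh_n\ge w_1^2\sqrt n$. This completes (iii). □

### Proof of Corollary 4.6

Karamata's theorem [3] gives $\sum_{i\le n}h_i^r\sim nh_n^r/(1-\alpha r)$ when $\alpha r<1$. This yields equivalents of $B_n$, $V_n$ and $H_n$. Together with $\ln(1/h_n)/\ln n\to\alpha$, it also yields (H.2).

Let $x_n\to\infty$ and $k=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon<1$. Put $a_i=0$ for $i\le k$, and $a_i=\sqrt{2L_k/(V_n-V_k)}$ for $k<i\le n$. This vector is admissible, so $R_n(x_n)\ge\sqrt{2L_k(V_n-V_k)}$.

Here $L_k=L_n+O(1)$ and $V_k/V_n\to\varepsilon^{1-\alpha+2\alpha\ell}$. Letting $\varepsilon\to0$ and using (6), we obtain

$$R_n(x_n)\sim\sqrt{2V_nL_n(x_n)}.\tag{17}$$

Taking $x_n=\ln n$ gives (7). □

### Proof of Theorem 4.10

Since $K\ge0$, we have $|\widehat f_n-\widetilde f_n|\le c\Gamma_n\min(\widehat f_n,\widetilde f_n)$ when $\Gamma_n\le G(\theta)/2$. By the inequality of [4], $\Gamma_n\to0$ almost completely. It is therefore enough to treat $\widetilde f_n$.

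Put $m_n=B_n/w_n$ and $y_n=\ln(h_1/h_n)$. We first show that (iii) is equivalent to

$$m_n/y_n\to\infty.\tag{18}$$

Assume (iii). If $nh_n\ge1$, then $y_n\le\ln n+c$. Otherwise, $N=\lceil1/h_n\rceil>n$ satisfies $m_N\le m_n+(N-n)h_n\le m_n+1$ and $y_n\le\ln N+c$. So (18) holds.

Conversely, assume (18). If $h_n\le n^{-1/2}$, then $\ln n\le2y_n+c$. Otherwise, $m_n\ge nh_n\ge\sqrt n$. So (iii) holds.

*(iii) implies (i).* With $x=2\ln n$, we have $L_n=o(m_n)$. Moreover,

$$\frac{R_n(x)}{B_n}\le\sqrt{\frac{2L_n}{m_n}},\qquad \frac{w_nL_n}{B_n}=\frac{L_n}{m_n}.$$

So (i) follows from (4) and Lemma 4.8. Clearly (i) implies (ii).

*(ii) implies (iii).* We have $\xi_n/B_n=\widetilde f_n-(B_{n-1}/B_n)\widetilde f_{n-1}$ and $B_{n-1}/B_n\to1$. Hence $\sup_S\xi_n/B_n\to0$ in probability.

Choose a compact interval $S'$ in the interior of $S$ with $P(\delta=1,Y\in S')>0$. For large $n$, the event $\{\delta_n=1,Y_n\in S'\}$ implies $\sup_S\xi_n\ge w_n\max K$. Therefore $m_n\to\infty$.

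It follows that $B_n\to\infty$ and $V_n\le B_n^2/m_n=o(B_n^2)$. By Lemma 4.8, $\sup_S|Z_n|/B_n\to0$ in probability.

Suppose that (18) fails, so that $m_n\le Dy_n$ for some $D>0$ and infinitely many $n$. For such $n$, let $N$ be the first index with $B_N\ge2B_n$. Then $B_N\le3B_n$. Take $\kappa$ from Lemma 4.4 with $J=S$ and $\tau=\sigma_S/2$, and let $\nu=\min(\kappa,D^{-1/2})$. Put $a_i=0$ for $i\le n$, and $a_i=\nu/w_i$ for $n<i\le N$.

For $n<k\le N$,

$$Q_k(a)\le\frac{\nu^2}2\sum_{n<i\le N}h_i\le\frac{\nu^2(B_N-B_n)}{2w_n}\le\nu^2m_n\le y_n\le L_k.$$

So $a$ is admissible for every $x>0$. Also $\sum v_ia_i=\nu(B_N-B_n)\ge\nu B_N/2$. Lemma 4.4 with a fixed large $x$ shows that $P(\sup_SZ_N>\tau\nu B_N/4)$ stays bounded away from zero along these $N$. This is a contradiction. □

### Proof of Theorem 4.11

Write $\rho_n=R_n(x_n)$ and $\|\cdot\|=\sup_S|\cdot|$. The sequence $\rho_n$ is eventually nondecreasing and tends to infinity.

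By (6) and (9), $w_n=o(\rho_n)$ and $w_n\rho_n=o(V_n)$. Hence $\sqrt{V_n}\le\rho_n\le V_n$ for large $n$, and $x_n=\ln\ln\rho_n+O(1)$. Also $v_n\le h_1w_n^2=o(V_n)$, so $x_n\sim x_{n-1}$. From (3), (6) and (9),

$$\rho_n\le R_{n-1}(x_n)+\sqrt{2v_nL_n(x_n)}\le(1+o(1))\rho_{n-1}+o(\rho_n).$$

Thus $\rho_n\sim\rho_{n-1}$.

Fix $\nu>1$, and let $n_j$ be the first index with $\rho_{n_j}\ge\nu^j$. Then $\rho_{n_j}\sim\nu^j$ and $x_{n_j}=\ln j+O(1)$. By (15) and the Borel–Cantelli lemma, almost surely

$$\max_{m\le n_j}\|Z_m\|\le(\sigma_S+\varepsilon)\rho_{n_j}\quad\text{for all large }j.$$

Letting $\varepsilon\downarrow0$ and $\nu\downarrow1$ gives $\limsup\|Z_n\|/\rho_n\le\sigma_S$. The same bound holds for $Z_n^+$.

The events

$$\big\{\|Z_{n_j}-Z_{n_{j-1}}\|>(\sigma_S-\varepsilon)\rho_{n_j}-(\sigma_S+\varepsilon)\rho_{n_{j-1}}\big\}$$

are independent. By (15), their probabilities are at least $c^{-1}j^{-1+\eta}-cj^{-1-\eta}$ for large $j$. So infinitely many of them occur, and

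$$\limsup\|Z_n\|/\rho_n\ge\sigma_S-\varepsilon-2(\sigma_S+\varepsilon)/\nu\quad\text{a.s.}$$

Letting $\varepsilon\downarrow0$ and $\nu\to\infty$ proves the theorem for $\widetilde f_n$.

It remains to pass to $\widehat f_n$. By [11], for continuous laws the uniform error of $G_n$ is almost surely $O(\sqrt{\ln\ln n/n})$, provided that $T$ exceeds the upper endpoint of $C$ with positive probability. This can be arranged by moving the values of $C$ above $\theta$ continuously into a short interval to the right of $\theta$. Doing so changes neither $G$ nor $G_n$ on $[0,\theta]$. Hence $\Gamma_n=O(\sqrt{\ln\ln n/n})$ almost surely.

Finally, $B_n\sqrt{\ln\ln n/n}=o(\sqrt{V_nx_n})$. When $V_n\ge\sqrt n$, this follows from $B_n^2=o(nV_n)$. When $V_n<\sqrt n$, it follows from $B_n\le cV_n\le cn^{1/4}\sqrt{V_n}$. Therefore (16) gives $B_n\|\widehat f_n-\widetilde f_n\|=o(\rho_n)$ almost surely. □
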